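# Phase Transitions for Causal Effect Identification in Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a causal effect is identifiable in a given graph can be decided in polynomial time. How often it is identifiable in a random graph, and how often covariate adjustment suffices, has so far been studied by simulation. In this work, we answer these questions for sparse Erdős–Rényi causal graphs. First, we prove that the size of the hedge hull obeys an exact one-dimensional recursion. We then use this recursion to show that the identifiability of direct effects is lost discontinuously. With directed edge probability $a\ln n/n$ and bidirected edge probability $b/n$, where $b>1$, the probability of non-identifiability jumps from $0$ to $1-1/b$ at $a=b/(b-1-\ln b)$. We determine its limit on both sides of this curve and inside the critical window. Additionally, we prove a zero-one law for joint interventions and compute the limiting gap between do-calculus and adjustment for a single treatment.

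## 1 Introduction

Before a causal effect can be estimated from observational data, one must know that the data determine it. For a known causal graph, this question is settled: do-calculus (Pearl, 1995) is complete, and efficient algorithms decide identifiability (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). These results do not tell us how much confounding a typical large system tolerates, or how often the full calculus is needed.

Both questions have been investigated empirically. Van der Zander et al. (2019) measured the gap between adjustment and do-calculus on random graphs with hidden vertices. Tramontano et al. (2024) measured the frequency of identifiability in linear non-Gaussian models. Akbari et al. (2023) considered graphs with independent uncertain edges, but sought the most probable subgraph in which an effect is identifiable. Random-graph theorems exist for causal discovery (Katz et al., 2019; Chevalley et al., 2025). For nonparametric effect identification, we know of no sharp threshold or limit law.

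Our starting point is an idea that Akbari et al. (2022) developed for designing minimum-cost interventions. They treat the obstructions to identification, called hedges, as vertex sets that are connected in two ways at once. They compute the union of these sets, the *hedge hull*, by alternately pruning along directed and bidirected edges, a procedure related to the recursion in the identification algorithms above. Their average-case analysis of heuristics counts hedges with two vertices. In the regime of interest here, such hedges are absent with high probability, and the entire pruning process must be understood.

The closest mathematical work concerns sets that are connected in two undirected random graphs. A discontinuous transition was predicted by Buldyrev et al. (2010) and proved by Molloy (2014) and Jerrum and Makai (2021). These results do not cover hedges, where one layer is acyclic and every vertex must reach a prescribed sink. Reachability in the acyclic layer alone was studied by Pittel and Tungol (2001). We also borrow the device of replacing random edges with random vertex thresholds (Sellke, 1983; Scalia-Tomba, 1985; Kempe et al., 2003). We show that this replacement remains exact under alternating pruning.

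Our contributions are as follows.

- We reduce the pruning of a random causal graph to the iteration of a monotone function of one integer.
- We find the limiting probability that the direct effects on an outcome are identifiable, for all vanishing edge probabilities off an explicit critical curve. For bounded bidirected degree, we also resolve the critical window.
- We show that no fixed number of pruning rounds suffices throughout the identifiable phase.
- We prove a zero-one law for interventions on a constant fraction of the variables. For a single treatment, we obtain the limiting success probabilities of both do-calculus and adjustment.

## 2 Terminology & Problem Description

A causal graph $\mathcal G$ on a vertex set $V$ has directed edges, which form no cycle, and bidirected edges, which represent latent confounders. We write $\mathcal G_{[S]}$ for the subgraph induced by $S$. It is a *c-component* if its bidirected edges connect $S$. Every vertex counts as its own ancestor.

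The effect $P(y\mid do(X))$ is *identifiable* if all positive models compatible with $\mathcal G$ that agree on $P(V)$ also agree on this effect. We write $Q[S]=P(S\mid do(V\setminus S))$. In particular, $Q[y]$ encodes all controlled direct effects on $y$.

**Definition 1 (Hedge; Akbari et al., 2022).** Let $\mathcal G_{[S]}$ be a c-component. A set $F\supsetneq S$ is a hedge for $Q[S]$ if $\mathcal G_{[F]}$ is a c-component in which every vertex is an ancestor of $S$. The hedge hull is the union of $S$ and all such hedges.

We use the following known criterion, stated in this form by Elahi et al. (2024, Proposition 1).

**Proposition 1 (Shpitser and Pearl, 2006; Huang and Valtorta, 2006).** Let $D$ be the set of ancestors of $y$ in $\mathcal G_{[V\setminus X]}$. Then $P(y\mid do(X))$ is identifiable if and only if $\mathcal G$ has no hedge for $Q[S]$, for any maximal c-component $S$ of $\mathcal G_{[D]}$.

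### 2.1 Problem Description

Let $V=\{0,1,\dots,n\}$, with outcome $y=0$. For each pair $u<v$, the edge $v\to u$ is present with probability $p$ and the edge $u\leftrightarrow v$ with probability $q$, all independently. Placing $y$ last in the causal order loses nothing, since later variables are irrelevant in Proposition 1. Our goal is to determine the probability that $P(y\mid do(X))$ is identifiable.

**Assumption 1.** As $n\to\infty$, the probabilities $p,q>0$ tend to $0$. With $L=\ln(1/q)$, the limits
$$a=\lim np/L,\qquad b=\lim nq$$
exist in $[0,\infty]$.

Any vanishing $p,q$ satisfy this assumption along a subsequence. When $0<a,b<\infty$, it says that $p\sim a\ln n/n$ and $q\sim b/n$.

We write $\Pr$ for probability over the graph and *w.h.p.* for "with probability tending to one". We set $1/0=\infty$ and $1/\infty=0$. Let $\zeta(\mu)$ be the largest root of $\zeta=1-e^{-\mu\zeta}$ in $[0,1]$. For $z>0$, define
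$$\psi(z)=1-e^{-z}-\frac1a-\frac zb,\qquad a^*(b)=\frac{b}{b-1-\ln b}\quad(1<b<\infty).$$
We extend the latter by $a^*(b)=\infty$ for $b\le1$ and $a^*(\infty)=1$. For $1<b<\infty$, the concave function $\psi$ attains its maximum $1/a^*(b)-1/a$ at $z=\ln b$.

## 3 Direct Effect Identification

The difficulty in analyzing the hedge hull is that each pruning round reuses edges examined in earlier rounds. In this section, we first remove this difficulty and then derive the phase diagram for $Q[y]$. All proofs appear in Appendix B.

### 3.1 A One-dimensional Formulation

For use in Section 4, we allow several roots.

**Definition 2 (Rooted instance).** There are $n$ ordered inner vertices $I$ and two possibly overlapping root sets $R_1,R_2$ outside $I$, of fixed sizes $r_1,r_2\ge1$. Each inner vertex points to each smaller inner vertex, and to each member of $R_1$, with probability $p$. Each bidirected edge within $I$, or between $I$ and $R_2$, is present with probability $q$. All edges are independent.

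For $A\subseteq I$, let $\mathrm{an}(A)$ be the set of vertices of $A$ that have a directed path through $A$ to $R_1$. Let $\mathrm{co}(A)$ be the set of those that have a bidirected path through $A$ to $R_2$. Pruning computes
$$H_0=I,\qquad H_{j+1}=\mathrm{co}(\mathrm{an}(H_j)),\qquad H=\bigcap_jH_j.$$
Both operators are monotone, so $H$ is the largest set fixed by both. When $R_1=R_2=\{y\}$, the hedge hull is $H\cup\{y\}$, and $Q[y]$ is identifiable exactly when $H=\emptyset$.

**Definition 3 (Marked model).** Give each $v\in I$ independent positive integer marks with $\Pr(g_v>k)=(1-p)^k$ and $\Pr(h_v>k)=(1-q)^k$.

- To form $\mathrm{an}'(A)$, scan $A$ in increasing order. Accept $v$ if $g_v$ is at most $r_1$ plus the number of vertices already accepted.
- To form $\mathrm{co}'(A)$, start from the empty set. Repeatedly add any $v\in A$ whose mark $h_v$ is at most $r_2$ plus the number of vertices already added.

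For a cutoff $m\in(0,\infty]$, define
$$W(m)=\mathrm{an}'(\{v:h_v\le m\}),\qquad N(m)=|W(m)|,\qquad \Phi(m)=r_2+|\mathrm{co}'(W(m))|.$$

**Theorem 1.** The functions $N$ and $\Phi$ are nondecreasing. Let $m_0=\infty$, $m_{j+1}=\Phi(m_j)$ and $m^*=\lim_jm_j$. For every $n,p,q$, the sequences $(r_2+|H_j|)_{j\ge1}$ and $(m_j)_{j\ge1}$ have the same distribution. Moreover, $m^*=\Phi(m^*)=r_2+N(m^*)$.

We may therefore identify $|H|$ with $m^*-r_2$. Monotonicity gives two implications:
$$\Phi(m)\ge m\ \Longrightarrow\ m^*\ge m,\tag{1}$$
$$\ell\le|H|\le m-r_2\ \Longrightarrow\ N(m)\ge\ell\ \text{ and }\ \Phi(m)\ge\ell.\tag{2}$$
Each involves a single deterministic cutoff $m$, however many rounds the pruning takes.

### 3.2 Properties of the Hedge Hull

We begin with the number of ancestors that survive a random deletion of vertices. The next lemma applies to $N(m)$ with $\nu_n=\Pr(h_v\le m)$.

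**Lemma 1.** Let $A$ contain each inner vertex independently with probability $\nu_n\to\nu\in(0,1]$, and let $N=|\mathrm{an}(A)|$. For $\ell\to\infty$, put $\lambda_n=(\ell+p^{-1}\ln\ell)/n$. If $\limsup\lambda_n<\nu$, then $N\ge\ell$ w.h.p. If $\liminf\lambda_n>\nu$, then $\Pr(N\ge\ell)\le e^{-\Omega(\ln^2\ell)}$.

In particular, if $0<a,b<\infty$ and $t\in(0,1]$, the number of vertices of $\mathrm{an}(A)$ among the first $tn$ is
$$\big((\nu t-1/a)_++o_{\Pr}(1)\big)\,n.\tag{3}$$

We next describe one pruning round. For $a>0$, $0<b<\infty$ and $z\in(0,\infty]$, let
$$\mu(z)=b\Big(1-\frac{1}{a(1-e^{-z})}\Big)_+,\qquad \phi(z)=\mu(z)\,\zeta(\mu(z)),\qquad\phi(0)=0.$$
The function $\phi$ is continuous and nondecreasing. Since $\phi(z)$ is the largest root $w$ of $w=\mu(z)(1-e^{-w})$, the difference $\phi(z)-z$ has the same sign as $\psi(z)$. Let $\mathcal F_m$ be the $\sigma$-field generated by the marks $g_v$ and the events $\{h_v\le m\}$.

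**Lemma 2.** Suppose $\ell\le m$, $qm\to z\in(0,\infty]$ and $q\ell\to w\in(0,\infty)$. If $a>0$, $0<b<\infty$ and $w\ne\phi(z)$, then, in probability,
$$\Pr(\Phi(m)\ge\ell\mid\mathcal F_m)\to\big(1-e^{-r_2\phi(z)}\big)\,\mathbf 1[w<\phi(z)].$$
If instead $b=\infty$, $z<\infty$ and $\psi(z)>0$, the limit is $1$.

Taking $\ell=m=z/q$ and using (1), we obtain
$$\psi(z)>0\ \Longrightarrow\ \liminf\Pr(|H|\ge z/q-r_2)\ge1-e^{-r_2z}.\tag{4}$$
As a counterpart, the following lemma excludes certain sizes of $H$.

**Lemma 3.**

(i) The probability that some set of $k\ge1$ inner vertices is fixed by both $\mathrm{an}$ and $\mathrm{co}$ is at most $(r_1(k+r_2)npq)^k$.

(ii) If $a<\infty$, then $\Pr(0<|H|\le\delta/q)=O(qL)$ for all sufficiently small $\delta>0$.

(iii) If $z_0>0$ and $\sup_{z\ge z_0}\psi(z)<0$, then $\Pr(|H|\ge z_0/q)\le e^{-\Omega(L^2)}$.

If $a<a^*(b)$, part (iii) applies to every $z_0>0$. Hence, for any fixed root sizes,
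$$a<a^*(b)\ \Longrightarrow\ \Pr(H\ne\emptyset)=O(qL).\tag{5}$$

### 3.3 The Phase Transition

For the rest of Section 3, we take $R_1=R_2=\{y\}$.

**Theorem 2.** Under Assumption 1, the following hold.

(i) If $b\le1$ or $a<a^*(b)$, then $Q[y]$ is identifiable w.h.p.

(ii) If $1<b<\infty$ and $a>a^*(b)$, the probability that $Q[y]$ is not identifiable tends to the largest root $\theta$ of
$$\theta=1-e^{-b(\theta-1/a)}.$$
This root exceeds $1-1/b$. Conditioned on non-identifiability, $|H|/n\to\theta-1/a$ in probability.

(iii) If $b=\infty$ and $a>1$, then $Q[y]$ is non-identifiable w.h.p.

For example, at $b=2$ the failure probability jumps from $0$ to $1/2$ at $a\approx6.52$.

**Remark 1.** Let $0<a,b<\infty$. Summing Lemma 3(i) over $k$ shows that w.h.p. every hedge for $Q[y]$ has at least $n/(3ab\ln n)$ vertices. Thus, no small subgraph witnesses the failure in part (ii).

The next result describes how the jump occurs.

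**Theorem 3.** Suppose $1<b<\infty$ and $np/a^*(nq)-\ln(1/p)\to s\in\mathbb R$. Then
$$\Pr(Q[y]\text{ is not identifiable})\to(1-1/b)\exp(-e^{-s}).$$

### 3.4 Number of Pruning Rounds

The recursion also gives the law of each intermediate set.

**Proposition 2.** Let $0<a,b<\infty$, $z_0=\infty$ and $z_{j+1}=\phi(z_j)$. For every fixed $j\ge1$, the variable $q|H_j|$ converges in distribution to a variable that equals $z_j$ with probability $1-e^{-z_j}$ and equals $0$ otherwise.

In particular, fix $j$ and $b>1$. For all $a<a^*(b)$ sufficiently close to $a^*(b)$, the effect is identifiable w.h.p., yet linearly many vertices survive $j$ rounds with limiting probability greater than $1-1/b$.

## 4 General Treatment Sets

So far, the intervention has been on every variable except $y$. We now turn to smaller treatment sets, and assume throughout that $0<a,b<\infty$.

### 4.1 Many Treatments

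When some variables are untreated, Proposition 1 involves many c-components. A hedge for any one of them prevents identification, which turns the jump into a zero-one law.

**Theorem 4.** Let $X$ contain each of $1,\dots,n$ independently with probability $\rho\in(0,1)$, and let
$$a_\rho=\min\{a^*(b),\ 1/(1-\rho)\}.$$
Then $P(y\mid do(X))$ is identifiable w.h.p. if $a<a_\rho$, and non-identifiable w.h.p. if $a>a_\rho$.

### 4.2 A Single Treatment

A set $Z\subseteq V\setminus\{x,y\}$ is an *adjustment set* if $P(y\mid do(x))=\sum_ZP(y\mid x,Z)P(Z)$ in every compatible model.

**Theorem 5.** Let $x=\lfloor tn\rfloor$ with $t\in(0,1]$. If $t<1/a$, then w.h.p. $x$ is not an ancestor of $y$, and $P(y\mid do(x))=P(y)$. If $t>1/a$, put $f=1-1/a$ and $d=(t-2/a)_+$. Then:

(i) The probability that $P(y\mid do(x))$ is not identifiable tends to $\zeta(bf)$.

(ii) The probability that no adjustment set exists tends to the largest root $\sigma\in[0,1]$ of
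$$\sigma=1-e^{-b(d+(f-d)\sigma)}.$$

The gap $\sigma-\zeta(bf)$ is positive if and only if $t>2/a$.

For instance, at $a=4$, $b=1$ and $t=1$, do-calculus succeeds w.h.p., whereas adjustment fails with limiting probability about $0.46$.

Identifiability is also not monotone in the number of treatments. At $a=4$ and $b=2$, a single treatment with $t>1/4$ has an identifiable effect with limiting probability about $0.42$. The limit is $0$ when half of the variables are treated, and $1$ when four fifths are treated.

## 5 Concluding Remarks

We determined how often direct effects, joint interventions and single-treatment effects are identifiable in sparse Erdős–Rényi causal graphs. The main tool was an exact scalar recursion for the hedge hull.

For direct effects, we have not resolved the critical window at $(a,b)=(1,\infty)$. The boundary cases $a=a_\rho$ and $t=1/a$ also remain. Our proofs rely on independent edges, so they do not directly cover models in which confounding arises from hiding the vertices of a random DAG.

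## Appendix

Appendix A states the known results that we use. Appendix B proves our results in the order in which they appear.

## A Auxiliary Results

**Fact 1 (Erdős and Rényi, 1960).** Consider the undirected random graph $G(M,q)$, where $M\to\infty$ and $Mq\to\mu\in[0,\infty)$.

- The largest component has $(\zeta(\mu)+o_{\Pr}(1))M$ vertices, and the second largest has $o_{\Pr}(M)$.
- For fixed $k$, a given vertex lies in a component of size $k$ with probability tending to $\Pr(\Xi_\mu=k)$. Here $\Xi_\mu$ is the total size of a Poisson$(\mu)$ branching process, and $\Pr(\Xi_\mu=\infty)=\zeta(\mu)$.
- If $\mu>0$, the graph contains a path of any fixed length w.h.p.

**Fact 2 (Maurer, 2003).** For independent nonnegative variables $Y_k$ and $u>0$,
$$\Pr\Big(\sum_k(Y_k-\mathbb EY_k)\le-u\Big)\le\exp\Big(-\frac{u^2}{2\sum_k\mathbb EY_k^2}\Big).$$

**Fact 3.** Let $\gamma$ be Euler's constant. As $u\downarrow0$, we have $\sum_{k\ge1}(e^{ku}-1)^{-1}=(\ln(1/u)+\gamma)/u+O(1)$ (Wigert, 1916). For independent standard exponentials $E_k$, the variable $\gamma+\sum_{k\ge1}(E_k-1)/k$ has distribution function $\exp(-e^{-s})$. The latter holds because $\sum_{k\le K}E_k/k$ is distributed as the maximum of $K$ standard exponentials.

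**Fact 4 (Shpitser et al., 2010; van der Zander et al., 2019).** Let $A$ be the set of ancestors of $y$, and suppose $x\in A\setminus\{y\}$. Let $M$ be the set of proper descendants of $x$ in $A$. An adjustment set exists if and only if $Z_0=A\setminus(M\cup\{x\})$ blocks every path from $x$ to $y$ that is not a directed path. A path is open, that is, not blocked, if its non-colliders lie outside $Z_0$ and its colliders are ancestors of $Z_0$.

## B Proofs

### Proof of Theorem 1

The operators $\mathrm{an}'$ and $\mathrm{co}'$ are monotone, by induction on their steps. Hence $W$, $N$ and $\Phi$ are monotone. Also, $\mathrm{an}'$ is idempotent, since rejected vertices do not affect the scan. Fix deterministic sets $A_1\subseteq\dots\subseteq A_k\subseteq I$.

*Claim 1: $(\mathrm{an}(A_i))_i$ and $(\mathrm{an}'(A_i))_i$ have the same law.*

Process the vertices in increasing order. Suppose the parts of these sets preceding $v$ are $B_1\subseteq\dots\subseteq B_k$. The events "$v$ has a child in $R_1\cup B_i$" are nested and have conditional probabilities $1-(1-p)^{r_1+|B_i|}$. The same is true of the events $g_v\le r_1+|B_i|$. The joint law of nested events is determined by their probabilities, so the claim follows by induction.

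*Claim 2: $(\mathrm{co}(A_i))_i$ and $(\mathrm{co}'(A_i))_i$ have the same law.*

Build a list, beginning with the members of $R_2$. In the graph, call an unlisted inner vertex *exposed* if it has a bidirected edge to the list. In the marked model, call it exposed if $h_v$ is at most the length of the list. In phase $i=1,\dots,k$, keep appending the smallest exposed vertex of $A_i$ until none remains. After phase $i$, the listed inner vertices form $\mathrm{co}(A_i)$ or $\mathrm{co}'(A_i)$, respectively.

In both models, each addition to the list exposes each previously unexposed vertex independently with probability $q$. In the graph, this holds because the relevant pairs have not yet been examined. In the marked model, it holds because geometric variables are memoryless. The two procedures therefore have the same law.

*The pruning sequence.* The sequence $H_0,\mathrm{an}(H_0),H_1,\mathrm{an}(H_1),\dots$ equals a prescribed decreasing sequence $B_0=I,B_1,B_2,\dots$ exactly when two events hold:
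$$\mathrm{an}(B_{2i})=B_{2i+1}\text{ for all }i,\qquad \mathrm{co}(B_{2i+1})=B_{2i+2}\text{ for all }i.$$
These events are independent, and each concerns a deterministic nested family. By the claims, $(H_j)$ has the same law as the sequence $(H_j')$ defined using $\mathrm{an}'$ and $\mathrm{co}'$.

We now show by induction that $\mathrm{an}'(H_j')=W(m_j)$. This is clear for $j=0$. If it holds for $j$, then $r_2+|H_{j+1}'|=m_{j+1}$, and the definition of $\mathrm{co}'$ gives
$$H_{j+1}'=\{v\in W(m_j):h_v\le m_{j+1}\}.$$
Monotonicity of $\Phi$ implies $m_{j+1}\le m_j$. Hence
$$W(m_{j+1})\subseteq H'_{j+1}\subseteq\{v:h_v\le m_{j+1}\}.$$
Applying $\mathrm{an}'$ to these inclusions completes the induction. Once the sequence stabilizes, $H'=\mathrm{an}'(H')=W(m^*)$, which gives $m^*=r_2+N(m^*)$. ∎

### Proof of Lemma 1

Extend the scan to infinitely many vertices, and put $\pi_k=1-(1-p)^k$. The number of vertices scanned until $\lceil\ell\rceil$ have been accepted is
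$$T=\sum_{k=r_1}^{r_1+\lceil\ell\rceil-1}\tau_k,$$
where the $\tau_k$ are independent geometric variables with success probabilities $\nu_n\pi_k$. We have $N\ge\ell$ exactly when $T\le n$.

Let $u_k=1/(kp)$. Since $kp/(1+kp)\le\pi_k\le\min\{1,kp\}$,
$$1+u_k-\sqrt{u_k}\le\max\{1,u_k\}\le1/\pi_k\le1+u_k.$$
Moreover, $\sum u_k=(\ln\ell+O(1))/p$, and
$$\sum\sqrt{u_k}=O(\sqrt{\ell/p})=O\big((\ell+p^{-1}\ln\ell)/\sqrt{\ln\ell}\big).$$
It follows that $\mathbb ET\sim n\lambda_n/\nu$.

Also, $\sum\mathbb E\tau_k^2\le4\nu_n^{-2}\sum(1+u_k^2)=O(\ell+p^{-2})$. Therefore
$$(\mathbb ET)^2\Big/\sum\mathbb E\tau_k^2=\Omega(\min\{\ell,\ln^2\ell\})=\Omega(\ln^2\ell).$$
Chebyshev's inequality gives the first assertion, and Fact 2 gives the second. ∎

### Proof of Lemma 2

First let $b<\infty$, and write $\nu=1-e^{-z}$ and $\mu=\mu(z)$. Applying Lemma 1 with targets $c/q$, for constants $c>0$, shows that $qN(m)\to b(\nu-1/a)_+=\nu\mu$ in probability.

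Given $\mathcal F_m$, the marks $h_v$ on $W(m)$ are independent, each conditioned only on $h_v\le m$. Let $\chi(k)$ be the probability that a set with $k$ such marks satisfies $r_2+|\mathrm{co}'|\ge\ell$. Then $\chi$ is nondecreasing, and
$$\Pr(\Phi(m)\ge\ell\mid\mathcal F_m)=\chi(N(m)).$$

Let $\kappa_M$ be the value of $r_2+|\mathrm{co}'|$ on $M$ unconditioned marks. Since $\ell\le m$, marks above $m$ do not affect the event $\kappa_M\ge\ell$. Thus
$$\Pr(\kappa_M\ge\ell)=\mathbb E\,\chi\big(\mathrm{Bin}(M,\Pr(h_v\le m))\big).$$
Take $M_\pm=\lfloor(\mu\pm\varepsilon)_+/q\rfloor$. Binomial concentration shows that w.h.p.
$$\Pr(\kappa_{M_-}\ge\ell)-o(1)\le\chi(N(m))\le\Pr(\kappa_{M_+}\ge\ell)+o(1).$$

By Claim 2 above, $\kappa_M$ is distributed as the size of the union of the components of $r_2$ given vertices in $G(M+r_2,q)$. Suppose $Mq\to c$. By Fact 1 and symmetry, $q\kappa_M$ converges in distribution to $c\zeta(c)$ with probability $1-(1-\zeta(c))^{r_2}$, and to $0$ otherwise. Letting $\varepsilon\downarrow0$ and using $1-\zeta(\mu)=e^{-\phi(z)}$ proves the first assertion.

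If $b=\infty$ and $\psi(z)>0$, Lemma 1 gives $qN(m)\to\infty$ in probability. The lower bound then holds with $M_-=\lfloor c/q\rfloor$ for every constant $c$. Letting $c\to\infty$ gives the limit $1$. ∎

### Proof of Lemma 3

(i) Fix a set $A$ of size $k$. The event $\mathrm{an}(A)=A$ has probability at most
$$\prod_{i=0}^{k-1}(r_1+i)p\le k!\,(r_1p)^k.$$
The independent event $\mathrm{co}(A)=A$ requires a forest with $k$ edges rooted in $R_2$. There are at most $(k+r_2)^k$ such forests, each present with probability $q^k$. Summing over at most $n^k/k!$ sets proves the bound.

(ii) Here $npq=O(qL)$. For $k\le q^{-1/2}$ and large $n$, the base in (i) is at most $1/2$. Therefore
$$\Pr(0<|H|\le q^{-1/2})\le\sum_{k\ge1}r_1(k+r_2)npq\,2^{1-k}=O(qL).$$
If $q^{-1/2}\le|H|\le\delta/q$, then (2) gives $N(\delta/q+r_2)\ge q^{-1/2}$. In Lemma 1, this corresponds to $\nu=1-e^{-\delta}\le\delta$ and $\liminf\lambda_n\ge1/(2a)$. For $\delta<1/(2a)$, the probability is $e^{-\Omega(L^2)}$.

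(iii) Choose $\eta>0$ such that $\psi\le-2\eta$ on $[z_0,\infty)$. If $q|H|\in[z,z+\eta]$ for some fixed $z\ge z_0$, then $N((z+\eta)/q+r_2)\ge z/q$. Since
$$1-e^{-z-\eta}\le1-e^{-z}+\eta<1/a+z/b,$$
Lemma 1 bounds this probability by $e^{-\Omega(L^2)}$.

Choose $z_1\ge z_0$ with $e^{-z_1}<\eta$. Finitely many such intervals cover $[z_0,z_1]$. Finally, $q|H|\ge z_1$ implies $N(\infty)\ge z_1/q$. This event satisfies the same bound, because $1<1/a+z_1/b$. ∎

### Proof of Theorem 2

We first give an upper bound when $a=\infty$ and $b<\infty$. In this case $npq\to0$, so Lemma 3(i) excludes $0<|H|\le K$ w.h.p. for each fixed $K$. Since $H\subseteq\mathrm{co}(I)$, applying Fact 1 and letting $K\to\infty$ gives
$$\limsup\Pr(H\ne\emptyset)\le\zeta(b).\tag{6}$$

Part (i) follows from (5) when $a<\infty$, and from (6) when $a=\infty$ and $b\le1$. Part (iii) follows from (4), because $\psi(z)>0$ for all large $z$.

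For part (ii), let $z^*$ be the largest zero of $\psi$. Then $z^*>\ln b$, $\theta=1-e^{-z^*}$ and $z^*=b(\theta-1/a)$. Letting $z\uparrow z^*$ in (4) shows that, for every $\varepsilon>0$,
$$\liminf\Pr(q|H|\ge z^*-\varepsilon)\ge\theta.$$
By Lemma 3(iii), $q|H|\le z^*+\varepsilon$ w.h.p. It therefore suffices to prove $\limsup\Pr(H\ne\emptyset)\le\theta$.

For $a=\infty$, this is (6). For $a<\infty$, fix $z>z^*$ and a small $\delta<z^*$. By Lemma 3, outside an event of vanishing probability, $H\ne\emptyset$ implies $\delta/q\le|H|\le z/q-1$. By (2), this implies $\Phi(z/q)\ge\delta/q$. Lemma 2 shows that the last event has limiting probability $1-e^{-\phi(z)}$. As $z\downarrow z^*$, this tends to $\theta$, since $\phi(z^*)=z^*$. ∎

### Proof of Theorem 3

The hypothesis implies $a=a^*(b)$, and hence $\phi(\ln b)=\ln b$. Put
$$\bar m=q^{-1}\ln(nq),\qquad \nu_m=\Pr(h_v\le m),\qquad K=\lfloor L^{1/6}\rfloor.$$
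Throughout, $qm$ and $q\ell$ range over a fixed compact subset of $(0,\infty)$, and error terms are uniform over this range.

*A finer estimate of the scan.* Use the waiting times $\tau_k$ from Lemma 1 for the scan with cutoff $m$. Define
$$\Gamma_m=\gamma+p\nu_m\sum_{k\le K}(\tau_k-\mathbb E\tau_k),\qquad \Delta_{m,\ell}=p\nu_m\sum_{K<k\le\lceil\ell\rceil}(\tau_k-\mathbb E\tau_k).$$
Apply Fact 3 with $u=-\ln(1-p)$. Since $p\ell\to\infty$,
$$p\sum_{k\le\lceil\ell\rceil}\pi_k^{-1}=p\ell+\ln(1/p)+\gamma+o(1).$$
Consequently, with a deterministic error term,
$$N(m)\ge\ell\iff\Gamma_m+\Delta_{m,\ell}\le np\nu_m-p\ell-\ln(1/p)+o(1).\tag{7}$$

We have $\mathbb E(p\nu_m\tau_k)^2\le4(p^2+k^{-2})$. These bounds sum to $O(1)$ over $k\le\lceil\ell\rceil$, and to $O(1/K)$ over $K<k\le\lceil\ell\rceil$. Also, for fixed $k$, the variable $p\nu_m\tau_k$ converges in distribution to $E_k/k$. Thus $\Delta_{m,\ell}\to0$ in probability, and $\Gamma_m$ converges to the law in Fact 3. For fixed $\varepsilon>0$, Fact 2 gives
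$$\Pr(\Gamma_m+\Delta_{m,\ell}\le\gamma-u)\le e^{-\Omega(u^2)},\qquad \Pr(\Delta_{m,\ell}\le-\varepsilon)\le e^{-\Omega(K)}.\tag{8}$$

Next, $\nu_m=1-e^{-qm}+O(q)$. The function $1-e^{-z}-z/(nq)$ has its maximum $1/a^*(nq)$ at $z=q\bar m$, and is strongly concave on our range. Hence, for some $c>0$,
$$np\nu_m-pm-\ln(1/p)\le s+o(1)-cL(qm-q\bar m)^2.\tag{9}$$
At $m=\bar m$, the left side equals $s+o(1)$.

*Upper bound.* By Lemma 3, for a small $\delta<\ln b$, w.h.p. either $H=\emptyset$ or $\delta\le q|H|\le1/\delta$. Cover this range of sizes by $O(L)$ intervals $[\ell,\ell+\varepsilon/p]$. Associate with each the cutoff $m=\ell+\varepsilon/p+1$. If $|H|$ lies in such an interval, then (2), (7) and (9) give
$$\Gamma_m+\Delta_{m,\ell}\le s+2\varepsilon-cL(qm-q\bar m)^2.$$
Let $m_\pm=\bar m\pm L^{-1/3}/q$. By (8), the intervals with $m\notin[m_-,m_+]$ contribute total probability $O(L)e^{-\Omega(L^{2/3})}=o(1)$. Also by (8), w.h.p. $\Delta_{m,\ell}\ge-\varepsilon$ for every interval.

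Consider the first $K$ vertices accepted with cutoff $m_+$. With probability $1-O(KL^{-1/3})$, all of them have $h_v\le m_-$. In that case, every cutoff in $[m_-,m_+]$ accepts the same first $K$ vertices. Since $p\sum_{k\le K}\tau_k=O_{\Pr}(\ln K)$ and $\nu_{m_+}-\nu_{m_-}=O(L^{-1/3})$, we obtain $\Gamma_m=\Gamma_{m_+}+o_{\Pr}(1)$ uniformly on this interval.

Thus, outside an event of vanishing probability, $H\ne\emptyset$ implies both $\Gamma_{m_+}\le s+4\varepsilon$ and $\Phi(m_+)\ge\delta/q$. The first event belongs to $\mathcal F_{m_+}$. By Lemma 2, the conditional probability of the second tends to $1-1/b$. Therefore
$$\limsup\Pr(H\ne\emptyset)\le(1-1/b)\exp(-e^{-s-4\varepsilon}).$$

*Lower bound.* By (7), the event $N(\bar m)\ge\bar m+\varepsilon/p$ has limiting probability $\exp(-e^{-s+\varepsilon})$. Condition on $\mathcal F_{\bar m}$ within this event. By Lemma 2, $\Phi(\bar m)\ge\bar m/2$ with conditional probability tending to $1-1/b$.

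If $\Phi(\bar m)=k$ for an integer $k\in[\bar m/2,\bar m)$, then exactly $k-1$ vertices of $W(\bar m)$ have $h_v\le k$. This count is conditionally binomial. By concavity of $k\mapsto1-(1-q)^k$, its mean is at least
$$N(\bar m)\,k/\bar m\ge k+\varepsilon/(2p).$$
Hoeffding's inequality bounds the total probability of these values of $k$ by $n\exp(-\varepsilon^2/(2np^2))=o(1)$.

Hence $\Phi(\bar m)\ge\bar m$ with conditional probability tending to $1-1/b$, and then $H\ne\emptyset$ by (1). Letting $\varepsilon\downarrow0$ in both bounds completes the proof. ∎

### Proof of Proposition 2

By Theorem 1, we may work with $qm_j$. The case $j=1$ is Lemma 2 with $m=\infty$. Suppose the assertion holds up to $j$. The sequence $(z_i)$ is nonincreasing, and the next step is immediate if $z_j=0$. Assume therefore that $z_j>0$.

For $z>z_j$, w.h.p. $m_j\le z/q$, and so $m_{j+1}\le\min\{\Phi(z/q),z/q\}$. Applying Lemma 2 and letting $z\downarrow z_j$ gives, for every $w>0$,
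$$\limsup\Pr(qm_{j+1}\ge w)\le(1-e^{-z_{j+1}})\,\mathbf 1[w\le z_{j+1}].$$

Conversely, let $0<w<z_{j+1}$, and choose $z<z_j$ with $w<\min\{z,\phi(z)\}$. By the induction hypothesis, w.h.p. none of $qm_1,\dots,qm_j$ lies in $[w,z]$. Suppose also that $\Phi(z/q)\ge w/q$.

Whenever $qm_i\ge z$, monotonicity gives $qm_{i+1}\ge w$. For $i<j$, this forces $qm_{i+1}>z$. Starting from $m_0=\infty$, we conclude that $qm_{j+1}\ge w$. By Lemma 2, our two assumptions hold with limiting probability $1-e^{-\phi(z)}$. Letting $z\uparrow z_j$ completes the induction.

Finally, at $a=a^*(b)$, the function $\phi$ fixes $\ln b$ and is strictly increasing beyond it. Hence $z_j>\ln b$ for every $j$. Since $z_j$ is continuous in $a$, this inequality persists for slightly smaller $a$. ∎

### Proof of Theorem 4

Let $D$ be as in Proposition 1. It is determined by $X$ and the directed edges within $V\setminus X$.

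*Case 1: $a<a_\rho$.* Scanning the vertices in order gives
$$\mathbb E|D|\le(1+(1-\rho)p)^n\le n^{1-\eta}$$
for some $\eta>0$ and all large $n$. Thus $|D|\le n^{1-\eta/2}$ w.h.p. Fix an integer $K>2/\eta$. Given such a set $D$, the expected number of bidirected trees on $K+1$ of its vertices is $O(|D|^{K+1}q^K)=o(1)$. Hence w.h.p. every c-component of $\mathcal G_{[D]}$ has at most $K$ vertices.

Call $v$ *bad* if there is a bidirected-connected set $S$ with $\min S=v$ and $|S|\le K$ such that $Q[S]$ has a hedge. It suffices to show that w.h.p. $D$ contains no bad vertex.

Fix $S$ and condition on the edges inside it. A hedge for $Q[S]$ gives a nonempty set fixed by both operators, with $I=V\setminus S$ and $R_1=R_2=S$. Add, independently with probability $p$, the edges from $I$ to $S$ that the order forbids. This can only enlarge $H$, and it produces a rooted instance. By (5), the probability of a hedge is $O(\ln n/n)$, uniformly in $S$.

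The expected number of connected sets of size at most $K$ containing $v$ is $O(1)$. Therefore $\Pr(v\text{ is bad})=O(\ln n/n)$.

Every hedge for $Q[S]$ lies among the vertices $u\ge\min S$. Thus badness of $v$ depends only on edges with both ends at least $v$. The event $v\in D$ depends only on $X$ and edges with both ends at most $v$. These events are independent, so the expected number of bad vertices in $D$ is $O(\mathbb E|D|\ln n/n)=o(1)$.

*Case 2: $a(1-\rho)>1$.* By (3), for a small $\varepsilon>0$, w.h.p. $D$ has $\Omega(n)$ vertices below $(1-\varepsilon)n$. Also, w.h.p. $X$ has $\Omega(n)$ vertices above this point.

Given $X$ and $D$, each of the resulting pairs $(x,v)$ carries both $x\to v$ and $x\leftrightarrow v$ independently with probability $pq$. Since $n^2pq\to\infty$, some pair does so w.h.p. If $S$ is the maximal c-component of $\mathcal G_{[D]}$ containing $v$, then $S\cup\{x\}$ is a hedge for $Q[S]$.

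*Case 3: $a(1-\rho)\le1$ and $a>a^*(b)$.* By (3), $|D|=o_{\Pr}(n)$. Let $I$ consist of the vertices between $\varepsilon n$ and $(1-\varepsilon)n$. For small $\varepsilon$, the function $\psi$ with parameters $(1-2\varepsilon)a$ and $(1-2\varepsilon)b$ is positive at some $z>0$.

Fix integers $k$ and $r$. W.h.p., $y$ has $k$ untreated parents $u_1,\dots,u_k$ below $I$. By Fact 1, w.h.p. there is also a bidirected path $R$ on $r$ vertices above $I$. Choose these objects without examining any edge that meets $I$.

Let $H^{(i)}$ be the result of pruning $I$ with $R_1=\{u_i\}$ and $R_2=R$. By (4), all $k$ of these sets have at least $z/q-r$ vertices with probability at least $1-ke^{-rz}-o(1)$.

These sets do not depend on the directed edges from $R$ to $I$, or on the bidirected edges between the $u_i$ and $I$. Condition on the sets and on their being this large. Since $p/q\to\infty$, w.h.p. every vertex of $R$ has a child in every $H^{(i)}$. With probability at least $1-e^{-kz}-o(1)$, some $u_i$ has a bidirected edge into $H^{(i)}$. For this index,
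$$F=\{u_i\}\cup H^{(i)}\cup R$$
is a hedge for $Q[u_i]$.

Let $S$ be the maximal c-component of $\mathcal G_{[D]}$ containing $u_i$. Since $|F|=\Omega(n)$ and $|D|=o_{\Pr}(n)$, w.h.p. $F\not\subseteq S$. Then $S\cup F$ is a hedge for $Q[S]$. The construction fails with probability at most $ke^{-rz}+e^{-kz}+o(1)$. Choosing first $k$ and then $r$ large makes this arbitrarily small. ∎

### Proof of Theorem 5

Let $A$ and $D$ be the sets of ancestors of $y$ in $\mathcal G$ and in $\mathcal G_{[V\setminus\{x\}]}$, respectively. Let $M$ be the set of proper descendants of $x$ in $A$.

*Sizes of the sets.* If $t<1/a$, then $\Pr(x\in A)\le p(1+p)^x\to0$. From now on, let $t>1/a$. By (3), both $|A|$ and $|D|$ equal $(f+o_{\Pr}(1))n$, and w.h.p. $D$ has $\Omega(n)$ vertices below $x$. The edges leaving $x$ are independent of $D$. Hence w.h.p. $x$ has $\Theta(\ln n)$ children, of which $\Theta(\ln n)$ lie in $D$. In particular, $x\in A$ w.h.p.

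The probability that $v$ is an ancestor of $u<v$ is a nondecreasing function of $v-u$. We have just shown that it tends to $0$ or $1$ according as $(v-u)/n$ has a limit below or above $1/a$. It follows that $M$ differs from the possibly empty interval $[n/a,\ x-n/a]$ by $o(n)$ vertices in expectation. Thus $|M|=(d+o_{\Pr}(1))n$.

Condition on directed edges with these properties. Let $C$ be the maximal c-component of $\mathcal G_{[A]}$ containing $x$.

*Part (i).* Suppose that a maximal c-component $S$ of $\mathcal G_{[D]}$ has a hedge $F$. Then $F\subseteq A$, and $F\not\subseteq D$ by maximality of $S$. Every directed path from $F\setminus D$ to $S$ contains $x$. Thus $F$, and hence $C$, contains $x$ and one of its children.

For fixed $K$, symmetry shows that the event that $|C|\le K$ and $C$ contains a child of $x$ has probability $O(K\ln n/n)$. By Fact 1, letting $K\to\infty$, the upper limit of the probability of non-identifiability is at most $\zeta(bf)$.

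Conversely, suppose $bf>1$, and let $S$ be the largest c-component of $\mathcal G_{[D]}$. It has $(f\zeta(bf)+o_{\Pr}(1))n$ vertices and, given its size, is a uniform subset of $D$. It therefore contains a child of $x$ w.h.p. The bidirected edges at $x$ are independent of $S$, so one of them meets $S$ with limiting probability
$$1-e^{-bf\zeta(bf)}=\zeta(bf).$$
In that event, $S\cup\{x\}$ is a hedge. This proves (i).

*Claim: an adjustment set exists if and only if $C\cap M=\emptyset$.*

We use Fact 4. If $C$ meets $M$, take a shortest bidirected path in $\mathcal G_{[A]}$ from $x$ to $M$, followed by a directed path to $y$. Its colliders lie in $Z_0$ and its non-colliders lie in $M$. It is therefore open, and it is not directed.

Conversely, take an open path from $x$ to $y$ that is not directed. Each of its vertices is an ancestor of an endpoint or of a collider, so the path lies in $A$. The set $Z_0$ is closed under taking ancestors. Hence the colliders lie in $Z_0$, and the non-colliders lie in $M$.

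If the first edge were directed out of $x$, the path would enter $M$ and remain directed, because $M$ contains no collider. So the first edge has an arrowhead at $x$. Let $w$ be the first vertex of the path in $M$. All vertices strictly between $x$ and $w$ are colliders. The edge preceding $w$ cannot be directed out of $w$, since no vertex of $Z_0\cup\{x\}$ is a descendant of $w$. Thus the segment from $x$ to $w$ is bidirected, which proves the claim.

*Part (ii).* First suppose $d=0$. For fixed $K$, the event that $|C|\le K$ and $C$ meets $M$ has probability at most $K|M|/(|A|-1)=o(1)$. As above, this gives the upper bound $\zeta(bf)$. Part (i) gives the matching lower bound.

Now suppose $d>0$, and let $C'$ be the maximal c-component of $\mathcal G_{[A\setminus M]}$ containing $x$. By Fact 1,
$$\Pr(C\cap M=\emptyset)=\mathbb E\,(1-q)^{|C'||M|}\to\xi:=\mathbb E\exp\big(-bd\,\Xi_{b(f-d)}\big).$$
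Conditioning on the first generation of the branching process gives
$$\xi=\exp\big(-bd-b(f-d)(1-\xi)\big).$$
Thus $\sigma=1-\xi$ satisfies the equation in (ii). The right side of that equation is concave in $\sigma$, positive at $0$ and less than $1$ at $1$, so the root in $[0,1]$ is unique. At $\sigma=\zeta(bf)$, the right side strictly exceeds $\zeta(bf)$, because $d(1-\zeta(bf))>0$. The root is therefore larger than $\zeta(bf)$. ∎
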